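\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}

\title{Boosting Approximate Solomonoff Induction:\\ On the Optimal Robustness of $k$ Learned Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained by log-loss on environments drawn from a prior $w$ approximates the Bayesian mixture of those environments. Li and Teng (2026) proved that a model within KL divergence $\eta$ of the mixture has cumulative squared error $O(\ln(1/w_\mu)+\eta/w_\mu)$ in environment $\mu$. They showed that this order is tight, so that for Solomonoff's prior the penalty is exponential in the complexity $K(\mu)$, and they asked for methods that protect all tasks at once. We show that their bound is the case $k=1$ of a tight law for $k$ models. For every class and prior, $k$ training runs of the same accuracy $\eta$, on priors reweighted by per-task losses, give a predictor whose error in every environment is at most
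\[
\ln(1/w_\mu)+\eta\,w_\mu^{-1/k}+\ln(1+\eta)+2 .
\]
Thus $\eta2^{K(\mu)}$ becomes $\eta2^{K(\mu)/k}$, while the average excess error stays below $2\eta$. The penalty is optimal within a factor of $6$ for every prior, even if the $k$ models are selected from arbitrarily many runs, and its leading constant $1$ is best possible. For a single model we determine the worst-case error exactly. When the Bayes losses are also available, we improve the distribution-shift bound $O(\ln C+C\eta)$ to $O(\ln C+C^{1/k}\eta)$ and replace domination by finite R\'enyi divergence of order $k/(k-1)$, the smallest order possible. Finally, we determine how much can be gained by training in parallel.
\end{abstract}

\section{Introduction}

Sequence models are trained to predict well on average over a large collection of tasks, and are then used on one task at a time. A task that is rare in training contributes little to the objective, so a nearly optimal model may be very poor on it. A common remedy is to find the tasks on which the model fails, give them more weight, and train again. This paper determines what that remedy can achieve in Bayesian and universal prediction.

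\paragraph{Motivating Prior Work.}
When each training sequence comes from an environment $\nu$ drawn from a prior $w$, the population log-loss is minimized by the mixture $\xi=\sum_\nu w_\nu\nu$ \cite{Ort19}. The cumulative squared error $S(\mu,\xi)$ is at most $\ln(1/w_\mu)$ in every environment $\mu$. For the universal prior this is Solomonoff's bound $O(K(\mu))$ \cite{Sol78,Hut05}, which led Grau-Moya et al.\ \cite{GM24} to train neural networks as approximate universal predictors.

Li and Teng \cite{LT26} measured the cost of the approximation. With divergences in nats, their Theorem~1 states that $D(\xi\|\rho)\le\eta$ implies
\begin{equation}\label{eq:LT}
S(\mu,\rho)\le\frac{e}{e-1}\left(\ln\frac1{w_\mu}+\frac{\eta}{w_\mu}\right).
\end{equation}
Their Theorem~5 bounds the excess error under a test prior $w'\le Cw$ by $(\sqrt{\ln C}+\sqrt{C\eta})^2$. Their Theorem~3 shows that a penalty of order $\eta2^{K(\mu)}$ does occur for the universal mixture. Suwandi \cite{Suw26} extended the analysis to interactive environments, expressed the penalty through a coverage coefficient, and showed that it persists for computable finite-horizon predictors.

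Mitigation for all tasks simultaneously is the first open problem in \cite{LT26}, where two partial approaches are given. One assumes separate control of the error on each task category. The other assumes near-optimality for the $p$-th moment of the log-loss at horizon $n$, and gives $O_p(\ln(1/w_\mu)+\ln(n+1)+(\eta/w_\mu)^{1/p})$, which grows with the horizon.

Our upper bounds use boosting \cite{FS97}. Mixtures of generative models trained on reweighted data appear in \cite{TGB17}. The closest result we know is that of Zhong et al.\ \cite{ZMX19}: $O(\log(1/p))$ generators, each close in total variation to a pointwise reweighting of the data, cover every event of probability $p$ up to a constant factor. In collaborative PAC learning, $O(\log N)$ rounds suffice for $N$ tasks \cite{BHPQ17}, and a restriction to $r$ rounds costs a factor of about $N^{\Theta(1/r)}$ in sample size \cite{HMQ25}. DoReMi \cite{Xie23} reweights language-model training domains by their clipped excess loss. These works do not give the trade-off below, which concerns an unbounded cumulative loss, arbitrary priors and an arbitrary accuracy $\eta$.

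\paragraph{Our Main Contributions.}
We keep the log-loss objective and the accuracy $\eta$ of \cite{LT26}, and ask:
\begin{center}
\textit{How much of the Bayesian guarantee can be recovered from $k$ approximately trained models?}
\end{center}

\textit{Environment-Wise Robustness.}
Under the hypothesis of \eqref{eq:LT}, Theorem~\ref{thm:one} gives the exact worst-case error for every weight and accuracy. It exceeds $\ln(1/w_\mu)+\eta/w_\mu$ by at most $1$. Any further improvement in these parameters therefore needs an additional resource. Our main result, Theorem~\ref{thm:main}, shows that $k$ runs reduce the penalty to $\eta w_\mu^{-1/k}$ in all environments at once, at every horizon.

\textit{Matching Lower Bounds.}
For every prior, Theorem~\ref{thm:lower} constructs a single training algorithm such that any $k$ of its outputs share a failure of order $\eta w_\mu^{-1/k}$. For the universal prior, Theorems~\ref{thm:univ} and~\ref{thm:univlower} show that the error can be made $o(2^{K(\mu)/k})$, but not smaller than $2^{K(\mu)/k}$ by any computable factor increasing to infinity.

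\textit{Distribution-Shift Robustness.}
Theorem~\ref{thm:shift} gives one predictor with excess error $O(\KL(w'\|w)+\eta\|w'/w\|_{k/(k-1)})$ for all test priors $w'$. No bound on $w'/w$ is needed once $k\ge2$.

\textit{Limited Adaptivity.}
With $k$ rounds of $m$ parallel runs, the optimal penalty has order $\eta(mw_\mu)^{-1/k}$ for weights below $1/m$ (Theorem~\ref{thm:parallel}).

The results for $k\ge2$ use two resources that \eqref{eq:LT} does not. Training must reach accuracy $\eta$ on reweighted priors, as is also assumed in the analysis of targeted sampling and fine-tuning in \cite[Section~4.2]{LT26}. In addition, the KL loss of a trained model on each task must be available during training; Remark~\ref{rem:raw} shows that raw log-losses are not enough. No task information is used at test time. As in \cite{LT26}, the results are information-theoretic and make no claim about the cost of a run.

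\section{Notations and Preliminaries}

Divergences are in nats, so an accuracy stated in bits must be multiplied by $\ln2$. Kolmogorov complexity is prefix-free and in bits. We write $u_+=\max\{u,0\}$ and $d(p\|r)=p\ln\frac pr+(1-p)\ln\frac{1-p}{1-r}$.

\paragraph{Environments and mixtures.}
Fix a finite alphabet $\X$, a countable class $\M$ of probability measures on $\X^\infty$, and a prior $w$ on $\M$ with positive weights. Other priors $v$ on $\M$ may have zeros. Put $\xi_v=\sum_\nu v(\nu)\nu$ and $\xi=\xi_w$. A \emph{predictor} specifies a next-symbol distribution at every history, and hence a measure on $\X^\infty$. Mixtures of predictors are mixtures of these measures.

\paragraph{The universal prior.}
Following \cite{LT26}, $\M_U$ is the class of measures that a monotone machine can sample from fair coin flips, and $K(\nu)$ is the length of a shortest prefix-free program for $\nu$. The universal prior is proportional to $2^{-K(\nu)}$. By Kraft's inequality it satisfies $w_\nu\ge2^{-K(\nu)}$.

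\paragraph{Prediction error.}
Define
\[
D_n(\mu\|\rho)=\sum_{x\in\X^n}\mu(x)\ln\frac{\mu(x)}{\rho(x)},\qquad
S_n(\mu,\rho)=\sum_{t=1}^n\E_{x_{<t}\sim\mu}\sum_{a\in\X}\bigl(\mu(a\mid x_{<t})-\rho(a\mid x_{<t})\bigr)^2 .
\]
Both are nondecreasing in $n$, with limits $D$ and $S$. The divergence between two priors is written $\KL(w'\|w)$. We use the following facts \cite[Lemma~1 and Proposition~1]{LT26}:
\begin{equation}\label{eq:facts}
S_n(\mu,\rho)\le D_n(\mu\|\rho),\qquad
\E_{\mu\sim v}\bigl[S_n(\mu,\rho)-S_n(\mu,\xi_v)\bigr]=S_n(\xi_v,\rho).
\end{equation}
We therefore call $S(\xi_v,\rho)$ the \emph{excess error} under $v$. Cumulative squared Hellinger error is also at most $D_n$, so our environment-wise upper bounds apply to it as well.

\paragraph{Fits, trainers and ensembles.}
Fix $\eta>0$. An \emph{$\eta$-fit} of a prior $v$ is a predictor $\rho$ with $D(\xi_v\|\rho)\le\eta$. An \emph{$\eta$-trainer} is a map that assigns an $\eta$-fit to every prior. An \emph{ensemble} of some predictors is any predictor that predicts the uniform distribution at every history where all of them do. This weak requirement is used only for lower bounds. It covers mixtures, products of experts, temperature scaling, and gating that depends arbitrarily on the history and the class.

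\section{Robustness of Ensembles: Task-wise Guarantee}

\subsection{Environment-Wise Guarantee: Upper Bounds}

We begin by settling the case of one model. For $p\in(0,1]$, let $r$ be the unique solution of $d(p\|r)=\eta$ in $(0,p)$, and put $F(p,\eta)=\ln(1/r)$.

\begin{theorem}[Exact bound for one model]\label{thm:one}
Let $D(\xi\|\rho)\le\eta$, and let $\mu$ be a probability measure with $\xi\ge p\mu$. Then
\[
S(\mu,\rho)\le D(\mu\|\rho)\le F(p,\eta),\qquad\text{and}\qquad
0\le F(p,\eta)-\ln\frac1p-\frac\eta p\le1 .
\]
For every $p\in(0,1)$ and $\eta>0$, the supremum of $S(\mu,\rho)$, over classes of two binary environments with $w_\mu=p$ and over $\eta$-fits $\rho$ of $w$, equals $F(p,\eta)$.
\end{theorem}

The proof is in Appendix~\ref{app:one}. Taking $p=w_\mu$ gives the exact form of \eqref{eq:LT}. Taking $\mu=\xi_{w'}$ and $p=1/C$ gives the exact form of the dominated-shift bound of \cite{LT26}.

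A single fit cannot be this bad in many environments at once. The next lemma makes this precise. The divergences in it are finite by Theorem~\ref{thm:one}.

\begin{lemma}[Shared error budget]\label{lem:budget}
Let $\rho$ be an $\eta$-fit of $v$. For $v(\nu)>0$ put $\Delta(\nu)=D(\nu\|\rho)-D(\nu\|\xi_v)$. Then
\[
\E_{\nu\sim v}(\Delta(\nu)-1)_+\le\eta,\qquad
\E_{\nu\sim v}\,e^{\min\{\Delta(\nu),2\}}\le1+5\eta .
\]
\end{lemma}

\paragraph{Reweighting procedure.}
Let $k\in\{1,2,\dots,\infty\}$ and $v_1=w$. In round $j=1,\dots,k$:
\begin{enumerate}
\item Obtain an arbitrary $\eta$-fit $\rho_j$ of $v_j$.
\item Give each $\nu$ in the support of $v_j$ the score $s_j(\nu)=(D(\nu\|\rho_j)-b_j(\nu)-1)_+$. All other scores are $0$.
\item Let $v_{j+1}$ be proportional to $v_js_j$. If all scores vanish, let $v_{j+1}=v_j$.
\end{enumerate}
The output is the mixture
\[
\bar\rho_k=\frac{\sum_{j\le k}\lambda_j\rho_j}{\sum_{j\le k}\lambda_j},\qquad
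\lambda_j=\frac{\eta^{j-1}}{(1+\eta)^j}.
\]
We consider two choices of $b_j$. The \emph{prior baseline} is $b_j(\nu)=\ln(1/v_j(\nu))$, and the \emph{Bayes baseline} is the smaller quantity $b_j(\nu)=D(\nu\|\xi_{v_j})$. The prior baseline never requires evaluating a Bayesian mixture. For a deterministic task it compares the model's log-loss with the code length of the task.

\begin{theorem}[Environment-wise upper bound for $k$ models]\label{thm:main}
With either baseline, every $\mu\in\M$ satisfies
\[
S(\mu,\bar\rho_k)\le D(\mu\|\bar\rho_k)\le\ln\frac1{w_\mu}+\eta\,w_\mu^{-1/k}+\ln(1+\eta)+2 ,
\]
where $w_\mu^{-1/\infty}=1$. For finite $k$ we also have
\begin{equation}\label{eq:moment}
\sum_{\mu\in\M}w_\mu\left(D(\mu\|\bar\rho_k)-\ln\frac1{w_\mu}-2\eta-2\right)_+^{k}\le\eta^k .
\end{equation}
\end{theorem}

Lemma~\ref{lem:budget} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}. The idea is that each round multiplies the weight of $\mu$ by at least $s_j(\mu)/\eta$. A weight cannot exceed $1$, so one of the $k$ scores is at most $\eta w_\mu^{-1/k}$. The weight gained in earlier rounds offsets the coefficient $\lambda_j$, which is why no term grows with $k$.

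For the universal prior, substitute $w_\mu\ge2^{-K(\mu)}$ and note that the terms of the series \eqref{eq:moment} tend to zero. This gives the following.

\begin{theorem}[Universal prediction with $k$ models]\label{thm:univ}
For the universal prior and every $\mu\in\M_U$,
\[
S(\mu,\bar\rho_k)\le K(\mu)\ln2+\eta\,2^{K(\mu)/k}+\ln(1+\eta)+2 .
\]
For finite $k$ and each fixed output $\bar\rho_k$, we have $S(\mu,\bar\rho_k)=o(2^{K(\mu)/k})$ as $K(\mu)\to\infty$.
\end{theorem}

In particular, $k$ models recover Solomonoff's bound within an additive $3\eta+2$ in every environment of complexity at most $k$.

\subsection{Environment-Wise Guarantee: Matching Lower Bounds}

The next theorem allows any number of training runs and full knowledge of the class and the trainer. Its only restriction is that the final predictor is an ensemble of $k$ trained models.

\begin{theorem}[Lower bound for every prior]\label{thm:lower}
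Let $w$ be a positive prior on a countable index set, and let $k<\infty$ and $\eta>0$. There are binary environments $(\mu_i)$ and an $\eta$-trainer such that every ensemble $\bar\rho$ of any $k$ of its outputs satisfies
\[
S(\mu_i,\bar\rho)\ge\tfrac16\,\eta\,w_i^{-1/k}\qquad\text{for some }i .
\]
If $w$ is uniform on $N$ indices, then also $\max_iS(\mu_i,\bar\rho)\ge\frac12\lfloor\log_2N\rfloor$. If moreover $N=1+q+\dots+q^k$ for a prime power $q$, the first bound can be raised to $\eta(N^{1/k}-1)$.
\end{theorem}

For $N\ge2$ equally likely tasks, the optimal worst-case error of $k$ models is thus
\[
\Theta\bigl(\ln N+\eta N^{1/k}\bigr),
\]
with absolute constants. For fixed $k$ and $\eta$, the ratio of the upper and lower bounds tends to $1$ as $q\to\infty$. For fixed $\eta$, the number of models needed for error $O(\ln N)$ is $\Theta(\ln N/\ln\ln N)$.

\begin{theorem}[Lower bound for universal prediction]\label{thm:univlower}
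Let $\X=\{0,1\}$ and $\eta>0$. There is an $\eta$-trainer for $\M_U$ with the following property. Let $k<\infty$, let $\bar\rho$ be an ensemble of any $k$ of its outputs, and let $g:\mathbb N\to\{1,2,\dots\}$ be computable, nondecreasing and unbounded. Then infinitely many deterministic $\mu\in\M_U$ satisfy
\[
S(\mu,\bar\rho)\ge\frac{2^{K(\mu)/k}}{g(K(\mu))}.
\]
\end{theorem}

Here one predictor fails in infinitely many environments, whereas in \cite[Theorem~3]{LT26} the predictor is chosen after the environment. By Theorem~\ref{thm:univ}, $g$ cannot be replaced by a constant.

\paragraph{Hyperplane construction.}
We start from the rare-prefix device of \cite[Lemma~2]{LT26}: a fit may ignore, for about $\eta/a$ steps, any set of tasks of training weight $a$. To defeat $k$ models we need a family of sets in which any $k$ members intersect, and which contains a light member for every training prior. For equal weights we use the hyperplanes of a $k$-dimensional projective space, a classical source of intersecting families \cite{Fur81,NW98}. For unequal weights we give task $i$ a ball of volume about $w_i$ in projective space over $\mathbb Z/2^L$. A random hyperplane meets this ball with probability about $w_i^{1/k}$.

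\begin{lemma}[Weighted intersecting families]\label{lem:family}
Let $I$ be finite, and let $\ell_i\ge1$ be integers with $\sum_{i\in I}2^{-k\ell_i}\ge2$. There is a finite indexed family of subsets of $I$ such that any $k$ members have a common element, and each $i$ lies in at most a fraction $2^{-\ell_i}$ of the members.
\end{lemma}

The lemma and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}, and Theorem~\ref{thm:univlower} in Appendix~\ref{app:univ}.

\section{Robustness of Ensembles: Average Case and Distribution Shift}

Protecting rare tasks costs little on typical ones. Since $\bar\rho_k\ge\rho_1/(1+\eta)$, either baseline gives
\[
S(\xi,\bar\rho_k)\le D(\xi\|\rho_1)+\ln(1+\eta)\le2\eta .
\]
With the Bayes baseline we obtain a guarantee for all test priors. This baseline is natural in distillation, where the mixtures act as teachers. Let $k'=k/(k-1)$, with $1'=\infty$ and $\infty'=1$, and put
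\[
R_k(w')=\|w'/w\|_{L^{k'}(w)} .
\]
For finite $k$, the quantity $k\ln R_k(w')$ is the R\'enyi divergence of order $k'$, and is at least $\KL(w'\|w)$. The use of H\"older's inequality to obtain R\'enyi bounds under shift is standard \cite{MMR09}. The role of the $k$ runs is to supply the $k$-th moment bound that it requires.

\begin{theorem}[Robustness under arbitrary shift]\label{thm:shift}
With the Bayes baseline, every prior $w'$ on $\M$ satisfies
\[
S(\xi_{w'},\bar\rho_k)\le D(\xi_{w'}\|\bar\rho_k)\le\KL(w'\|w)+\eta R_k(w')+2\eta+\min\{2,\ \KL(w'\|w)+5\eta\}.
\]
In particular, if $w'\le Cw$, the excess error is at most $2\ln C+\eta C^{1/k}+7\eta$.
\end{theorem}

\begin{proposition}[The R\'enyi order is optimal]\label{prop:order}
Let $k<\infty$ and $1<\alpha<k'$. Take the class and trainer of Theorem~\ref{thm:lower} for the uniform prior on $N$ indices. For every ensemble $\bar\rho$ of $k$ outputs there is a prior $w'$ with $\|w'/w\|_{L^\alpha(w)}\le2$ and
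$S(\xi_{w'},\bar\rho)\ge\frac\eta6N^{1/\alpha-1/k'}$. This bound tends to infinity with $N$.
\end{proposition}

Both proofs are in Appendix~\ref{app:shift}.

\paragraph{Implication I: All task families at once.}
For a nonempty family $A\subseteq\M$, take $w'=w(\cdot\mid A)$. The excess error on $A$ is at most $\ln(1/w(A))+\eta\,w(A)^{-1/k}+2\eta+2$. Targeted sampling in \cite{LT26} protects a family named in advance. The present bound holds for all families with the same predictor.

\paragraph{Implication II: Unbounded density ratios.}
Since $R_2(w')^2=1+\chi^2(w'\|w)$, two models tolerate every shift of finite $\chi^2$-divergence. By Proposition~\ref{prop:order}, one model admits no such bound. The infinite ensemble has excess error at most $2\KL(w'\|w)+8\eta$.

\paragraph{Implication III: Changing the reference machine.}
If two universal machines give complexities that differ by at most $c$, their priors satisfy $w'\le4^cw$. The excess error $O(c+4^c\eta)$ of \cite{LT26} becomes $O(c+4^{c/k}\eta)$, which is $O(c+\eta)$ once $k\ge c$.

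\section{Robustness with Limited Adaptivity and Feedback}

A \emph{$(k,m)$-strategy} works in $k<\infty$ rounds. In each round it deterministically chooses at most $m$ priors, using what it has seen so far, and receives an $\eta$-fit of each.

\begin{theorem}[Rounds versus parallel runs]\label{thm:parallel}
\leavevmode
\begin{enumerate}
\item[(a)] For every class and prior, some $(k,m)$-strategy always outputs a mixture $\bar\rho$ of its fits with
\[
D(\mu\|\bar\rho)\le\ln\frac1{w_\mu}+\eta\max\Bigl\{1,\frac2{mw_\mu}\Bigr\}^{1/k}+\ln(1+\eta)+2\qquad\text{for all }\mu\in\M .
\]
\item[(b)] For every positive prior $w$ and all $k,m,\eta$, there are binary environments $(\mu_i)$ with the following property. Every $(k,m)$-strategy can be answered by $\eta$-fits so that, for some $i$, each ensemble $\bar\rho$ of all the answers has $S(\mu_i,\bar\rho)\ge\frac23\eta(mw_i)^{-1/k}$.
\item[(c)] Suppose that a strategy observes the class only through the returned fits $\rho$ and the losses $D(\nu\|\rho)$ and $D(\nu\|\xi_v)$. Then the bound in (b) holds on some class even if the strategy may output an arbitrary predictor.
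\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:parallel}. For $N$ equally likely tasks, it takes order $\sqrt N$ nonadaptive runs to match the penalty of two adaptive runs. Obstacles to parallel boosting of classifiers were found earlier by Karbasi and Larsen \cite{KL24}.

\begin{remark}[Finite horizons and estimated losses]
The proofs of the upper bounds apply unchanged with $D_n$ and $S_n$ throughout, for a fixed horizon $n$. In Theorem~\ref{thm:main}, the scores may use any estimates of $D(\nu\|\rho_j)$ that are too small by between $0$ and $\delta$. Such scores still satisfy \eqref{eq:growth} below, and the environment-wise bound increases by $\delta$.
\end{remark}

\begin{remark}[Raw log-losses do not suffice]\label{rem:raw}
The loss $D(\nu\|\rho)$ is the log-loss minus the entropy of the task. A strategy that makes $k$ runs and sees only the fits and their raw per-task log-losses can be forced to incur error arbitrarily close to $\eta/(kw_i)$ on some task $i$. This is also proved in Appendix~\ref{app:parallel}.
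\end{remark}

\section{Conclusion}

For $k$ approximately trained models, the price of approximation is $\eta w_\mu^{-1/k}$. The exponential penalty for one model therefore disappears as the ensemble grows, without any gain in the accuracy of a single run. Two questions remain. We do not know the exact worst-case value for $k\ge2$. Our lower bounds also use adversarial trainers, and it would be useful to identify properties of practical training that make the failures of separate runs overlap less.

\appendix

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\paragraph{Upper bound.}
If $p=1$, then $\mu=\xi$ and $F(1,\eta)=\eta$, so assume $p<1$. Fix $n$. All sums run over the strings of length $n$ with $\xi(x)>0$, and $\rho$ is positive on these. As in \cite[Appendix~A]{LT26}, we split $\xi$ using $\theta(x)=p\mu(x)/\xi(x)\in[0,1]$. Put
\[
u=\sum_x\mu(x)\ln\frac{\xi(x)}{\rho(x)},\qquad t=pe^{-u}.
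\]
Jensen's inequality gives $t\le\sum\theta\rho$, and hence $0<\sum(1-\theta)\rho\le1-t$. By the log-sum inequality,
\[
\eta\ge D_n(\xi\|\rho)=pu+\sum(1-\theta)\,\xi\ln\frac\xi\rho
\ge p\ln\frac pt+(1-p)\ln\frac{1-p}{1-t}=d(p\|t).
\]
The function $d(p\|\cdot)$ is strictly decreasing on $(0,p]$, so $t\ge r$. Therefore
\[
D_n(\mu\|\rho)=D_n(\mu\|\xi)+u\le\ln\frac1p+\ln\frac pr=F(p,\eta).
\]
Let $n\to\infty$ and use \eqref{eq:facts}. For the estimate of $F$, note that
\[
p\ln\frac pr-\eta=(1-p)\ln\frac{1-r}{1-p}\in[0,\,p-r].
\]

\paragraph{Sharpness.}
For large $N$, let $a=\lceil rN\rceil$, so that $r\le a/N\le p$. Let $\rho$ be the fair coin, and read its bits as the steps of a simple random walk started at $a$. Let $E$ be the event that the walk reaches $N$ before $0$; its probability is $a/N$. Put $\mu=\rho(\cdot\mid E)$, $\nu=\rho(\cdot\mid E^c)$ and $\xi=p\mu+(1-p)\nu$. Both $\xi$ and $\rho$ are mixtures of $\mu$ and $\nu$, so data processing gives $D(\xi\|\rho)\le d(p\|a/N)\le\eta$.

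Under $\mu$, before reaching $N$, the walk moves up from $z$ with probability $(z+1)/(2z)$. The squared error of $\rho$ at this step is $1/(2z^2)$. After $N$ is reached, $\mu$ and $\rho$ make the same predictions. The harmonic number $H_z=\sum_{i\le z}1/i$ has expected increment
\[
\frac{z+1}{2z}\cdot\frac1{z+1}-\frac{z-1}{2z}\cdot\frac1z=\frac1{2z^2},
\]
which equals that error. Summing over the stopped walk and using bounded convergence gives $S(\mu,\rho)=H_N-H_a$. This tends to $\ln(1/r)$ as $N\to\infty$. \qed

\section{Proofs of Lemma~\ref{lem:budget} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
The function $\phi(u)=u-1+e^{-u}$ is convex and nonnegative. For all real $u$,
\begin{equation}\label{eq:scalar}
(u-1)_+\le\phi(u),\qquad e^{\min\{u,2\}}\le1+u+4\phi(u).
\end{equation}
The first inequality is immediate. For $u\le2$ the second says $\phi(-u)\le4\phi(u)$. Since $\phi(u)/u^2=\int_0^1(1-\tau)e^{-u\tau}d\tau$ decreases in $u$, the ratio $\phi(-u)/\phi(u)$ increases. Its value at $2$ is $(e^2-3)/(1+e^{-2})<4$. For $u>2$ the left side of the second inequality is constant and the right side increases.

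Fix $n$ and let $u(x)=\ln(\xi_v(x)/\rho(x))$ on the strings of length $n$ with $\xi_v(x)>0$. Put $\Delta^n(\nu)=D_n(\nu\|\rho)-D_n(\nu\|\xi_v)=\E_\nu u$. Then $\E_v\Delta^n=D_n(\xi_v\|\rho)\le\eta$. By Jensen's inequality and $\E_{\xi_v}e^{-u}\le1$,
\[
\E_v\,\phi(\Delta^n)\le\E_{\xi_v}\phi(u)\le D_n(\xi_v\|\rho)\le\eta .
\]
Now \eqref{eq:scalar} gives both claims for $\Delta^n$, and Fatou's lemma gives them for $\Delta=\lim_n\Delta^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both baselines satisfy $D(\nu\|\xi_{v_j})\le b_j(\nu)\le\ln(1/v_j(\nu))$. Lemma~\ref{lem:budget} therefore gives $\sum_\nu v_j(\nu)s_j(\nu)\le\eta$, and so
\begin{equation}\label{eq:growth}
v_{j+1}(\nu)\ge v_j(\nu)\,s_j(\nu)/\eta .
\end{equation}
This also holds when all scores vanish. Iterating and summing over $\nu$ yields
\[
\sum_\nu w_\nu\prod_{j\le\ell}s_j(\nu)\le\eta^\ell\qquad\text{for every finite }\ell\le k .
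\]
Put $s^*(\nu)=\inf_{j\le k}s_j(\nu)$. Taking $\ell=k$, or letting $\ell\to\infty$ if $k=\infty$, we obtain
\begin{equation}\label{eq:norm}
\|s^*\|_{L^k(w)}\le\eta,\qquad\text{and in particular}\qquad s^*(\nu)\le\eta\,w_\nu^{-1/k}.
\end{equation}

Let $J=J(\nu)$ be the first $j\le k$ with $s_j(\nu)\le\max\{1+\eta,s^*(\nu)\}$. It exists for $k=\infty$ too, because then $s^*(\nu)\le\eta$. All earlier scores of $\nu$ exceed $1+\eta$. By \eqref{eq:growth}, $v_J(\nu)\ge w_\nu((1+\eta)/\eta)^{J-1}$, that is,
\begin{equation}\label{eq:weight}
\lambda_Jv_J(\nu)\ge\frac{w_\nu}{1+\eta}.
\end{equation}
In particular $v_J(\nu)>0$, and the definition of the score gives
\begin{equation}\label{eq:score}
D(\nu\|\rho_J)-b_J(\nu)\le1+s_J(\nu)\le2+\max\{\eta,s^*(\nu)\}.
\end{equation}
Since $\sum_{j\ge1}\lambda_j=1$, we have $\bar\rho_k\ge\lambda_J\rho_J$. Combining this with \eqref{eq:weight} and \eqref{eq:score},
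\[
D(\nu\|\bar\rho_k)\le\ln\frac1{\lambda_J}+D(\nu\|\rho_J)\le\ln\frac1{w_\nu}+\ln(1+\eta)+2+\max\{\eta,s^*(\nu)\}.
\]
The pointwise bound in \eqref{eq:norm} proves the first claim. The norm bound proves \eqref{eq:moment}, because $\ln(1+\eta)+\max\{\eta,s^*\}\le2\eta+s^*$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:family} and Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Let $L=\max_i\ell_i$. For $1\le\ell\le L$, let $P_\ell$ consist of the vectors in $(\mathbb Z/2^\ell)^{k+1}$ that have an odd coordinate and whose first odd coordinate is $1$. Then $|P_1|=2^{k+1}-1$, and reduction modulo $2^\ell$ maps $P_{\ell+1}$ onto $P_\ell$ with fibres of size $2^k$. The sets $P_\ell$ are thus the levels of a forest. It has fewer than $2\cdot2^{kL}$ leaves, and a node of level $\ell$ has $2^{k(L-\ell)}$ leaves in its subtree.

Go through $I$ in nondecreasing order of $\ell_i$. Assign to $i$ a node $p_i\in P_{\ell_i}$ outside the subtrees of the nodes already assigned, and stop when there is no such node. The assigned subtrees are disjoint. Since $\sum_i2^{k(L-\ell_i)}\ge2\cdot2^{kL}$, the process stops before $I$ is exhausted. At that point a whole level lies in the assigned subtrees, and hence so does every leaf.

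For $f\in(\mathbb Z/2^L)^{k+1}$, define
\[
B_f=\{i:\ p_i\text{ is assigned and }f\cdot p_i\equiv0\pmod{2^{\ell_i}}\}.
\]
One coordinate of $p_i$ is $1$, so an assigned $i$ lies in exactly a fraction $2^{-\ell_i}$ of these sets. An unassigned $i$ lies in none.

Given $f_1,\dots,f_k$, lift them to integer vectors. The $k$ equations $f_j\cdot z=0$ in $k+1$ unknowns have an integer solution whose coordinates have greatest common divisor $1$. Reduce it modulo $2^L$ and multiply by the inverse of its first odd coordinate. This gives a leaf $p\in P_L$ with $f_j\cdot p\equiv0\pmod{2^L}$ for all $j$. The leaf lies in the subtree of some $p_i$, so $p\equiv p_i\pmod{2^{\ell_i}}$. Hence $i\in B_{f_1}\cap\dots\cap B_{f_k}$.
\end{proof}

\paragraph{Addressed environments.}
Give the indices distinct binary addresses $y_i$ forming a prefix-free set. If there are $N<\infty$ indices, choose them so that every string of length $\lfloor\log_2N\rfloor$ is a prefix of an address. For $\epsilon\in(0,1/2)$ and signs $\sigma_{i,t}\in\{\pm1\}$, let $\mu_i$ print $y_i$ and then independent bits with means $\frac12+\sigma_{i,t}\epsilon$, for $t=1,2,\dots$. The signs are arbitrary until Theorem~\ref{thm:parallel}(c).

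\begin{lemma}[Ignoring a set of tasks]\label{lem:spoil}
Let $I$ be a finite set of indices, let $\beta_i>0$ for $i\in I$, and let $\gamma<1$. For small enough $\epsilon$ there are predictors $\rho_{v,B}$, indexed by priors $v$ and sets $B\subseteq I$, with two properties.
\begin{enumerate}
\item If $\sum_{i\in B}v(i)\beta_i\le\eta$, then $\rho_{v,B}$ is an $\eta$-fit of $v$.
\item Every ensemble of such predictors whose sets $B$ all contain $i$ has squared error at least $\gamma\beta_i$ in $\mu_i$, counting only the steps after the address.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=d(\frac12+\epsilon\|\frac12)$ and $T_i=\lfloor\beta_i/\kappa\rfloor$. Until an address is complete, $\rho_{v,B}$ predicts as $\xi_v$ does, or uniformly at histories of $\xi_v$-probability zero. After $y_i$ it predicts as $\mu_i$ does, except that for $i\in B$ its first $T_i$ predictions are uniform. By the chain rule,
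\[
D(\xi_v\|\rho_{v,B})=\sum_{i\in B}v(i)T_i\kappa\le\sum_{i\in B}v(i)\beta_i .
\]
An ensemble as in the second property is uniform on those $T_i$ steps, where its total error is $2\epsilon^2T_i$. Since $\kappa/(2\epsilon^2)\to1$ as $\epsilon\to0$, this error tends to $\beta_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that we have a finite set $I$, numbers $\beta_i$, and a finite family of subsets of $I$ such that any $k$ members intersect and each $i$ lies in at most a fraction $\eta/\beta_i$ of the members. For every prior $v$, the average of $\sum_{i\in B}v(i)\beta_i$ over the family is at most $\eta$. Let $B(v)$ be the first member for which this sum is at most $\eta$. By Lemma~\ref{lem:spoil}, $v\mapsto\rho_{v,B(v)}$ is an $\eta$-trainer, and every ensemble of $k$ outputs has error at least $\gamma\beta_i$ for some $i\in I$. As $I$ is finite and $\gamma<1$ is arbitrary, it suffices to make every $\beta_i$ strictly larger than the claimed bound.

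If some $w_i>2^{-k}/3$, then $w_i^{-1/k}<6$. Take $I=\{i\}$, $\beta_i=\eta$, and the family consisting of $I$ alone.

Otherwise $\ell_i=\lfloor\frac1k\log_2\frac1{3w_i}\rfloor$ is at least $1$ for all $i$. Choose a finite $I$ with $w(I)\ge2/3$. Then $\sum_{i\in I}2^{-k\ell_i}\ge3w(I)\ge2$. Take the family of Lemma~\ref{lem:family} and
\[
\beta_i=\eta2^{\ell_i}>\tfrac\eta2(3w_i)^{-1/k}\ge\tfrac\eta6w_i^{-1/k}.
\]

If $N=1+q+\dots+q^k$, identify the indices with the points of the $k$-dimensional projective space over $\mathbb F_q$, and use its hyperplanes. Any $k$ of them meet, and each point lies in a fraction $(N-1)/(qN)$ of them. We may take $\beta_i=\eta qN/(N-1)>\eta q$. Since $N\le(q+1)^k$, we have $q\ge N^{1/k}-1$.

Finally, for any predictor, follow a symbol of predicted probability at most $1/2$ for $\lfloor\log_2N\rfloor$ steps. The resulting string is a prefix of some address $y_i$, and each of these steps costs at least $1/2$ in $\mu_i$.
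\end{proof}

\section{Proof of Theorem~\ref{thm:univlower}}\label{app:univ}

For each $k,\ell\ge1$, apply Lemma~\ref{lem:family} to $I=\{0,1\}^{k\ell+1}$ with all levels equal to $\ell$. For a prior $v$ we have $\sum_{y\in I}\xi_v(y)=1$, so some member $B_{k,\ell}(v)$ of the family has total $\xi_v$-probability at most $2^{-\ell}$. Put $T_{k,\ell}=\lfloor\eta\,2^{\ell-k-K(\ell)}\rfloor$.

On input $v$, the trainer predicts uniformly at every history $yz$ with $y\in B_{k,\ell}(v)$ and $|z|<T_{k,\ell}$ for some $k,\ell$. At all other histories of positive $\xi_v$-probability it predicts as $\xi_v$ does. A binary distribution has divergence at most $\ln2<1$ from the uniform one. By the chain rule and Kraft's inequality, the total divergence from $\xi_v$ is at most
\[
\sum_{k,\ell}2^{-\ell}T_{k,\ell}\le\eta\sum_{k,\ell}2^{-k-K(\ell)}\le\eta .
\]

Now fix $k$, priors $v_1,\dots,v_k$, an ensemble $\bar\rho$ of the corresponding outputs, and $g$. Constants below may depend on $k$, $\eta$, $g$ and the reference machine. For each $\ell$ choose $y_\ell\in\bigcap_jB_{k,\ell}(v_j)$, and let $\mu_\ell$ print $y_\ell10^\infty$. These environments are distinct. Each is described by a program for $\ell$ followed by the bits of $y_\ell$, so
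\[
K(\mu_\ell)\le k\ell+K(\ell)+O(1),\qquad S(\mu_\ell,\bar\rho)\ge T_{k,\ell}/2 .
\]

For $i\ge1$, let $\ell=\ell(i)$ be the least integer with $\ell\ge2^i$ and $g(\lfloor\ell/2\rfloor)\ge2^i$. It is computable from $i$, so $K(\ell)\le2\log_2i+O(1)$. Hence $S(\mu_\ell,\bar\rho)=\Omega(2^\ell/i^2)$ for large $i$. On the other hand,
\[
\frac{2^{K(\mu_\ell)/k}}{g(K(\mu_\ell))}\le
\begin{cases}
2^{\ell/2}&\text{if }K(\mu_\ell)\le\ell/2,\\
O(i^2\,2^{\ell-i})&\text{otherwise.}
\end{cases}
\]
Both bounds are $o(2^\ell/i^2)$, so $\mu_{\ell(i)}$ satisfies the claim for all large $i$. \qed

\section{Proofs of Theorem~\ref{thm:shift} and Proposition~\ref{prop:order}}\label{app:shift}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
We use $J$ and $s^*$ from Appendix~\ref{app:main}, and write $\Delta_j(\nu)=D(\nu\|\rho_j)-D(\nu\|\xi_{v_j})$.

Assume first that $w'$ has finite support. Let $p_j=w'(J=j)$. For $p_j>0$, put $w'_j=w'(\cdot\mid J=j)$ and $\zeta_j=\xi_{w'_j}$. By \eqref{eq:weight}, $v_j$ is positive on the support of $w'_j$. Since $\xi_{w'}=\sum_jp_j\zeta_j$ and $\bar\rho_k\ge\sum_{j:\,p_j>0}\lambda_j\rho_j$, the log-sum inequality gives
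\[
D_n(\xi_{w'}\|\bar\rho_k)\le\sum_{j:\,p_j>0}p_j\Bigl[\ln\frac{p_j}{\lambda_j}+D_n(\zeta_j\|\rho_j)\Bigr].
\]
Moreover,
\[
D_n(\zeta_j\|\rho_j)=D_n(\zeta_j\|\xi_{v_j})+\E_{\nu\sim w'_j}\bigl[D_n(\nu\|\rho_j)-D_n(\nu\|\xi_{v_j})\bigr],
\]
and the first term on the right is at most $\KL(w'_j\|v_j)$ by data processing. Letting $n\to\infty$ and using \eqref{eq:weight},
\begin{equation}\label{eq:split}
D(\xi_{w'}\|\bar\rho_k)\le\E_{\nu\sim w'}\Bigl[\ln\frac{w'(\nu)}{\lambda_Jv_J(\nu)}+\Delta_J(\nu)\Bigr]
\le\KL(w'\|w)+\eta+\E_{w'}\Delta_J .
\end{equation}

Put $h=\min\{\Delta_1,2\}$. We claim that $\Delta_J\le h+\eta+s^*$. If $\Delta_1(\nu)\le2$, then $s_1(\nu)\le1$, so $J=1$ and $\Delta_J(\nu)=h(\nu)$. Otherwise $h(\nu)=2$, and the claim follows from \eqref{eq:score}.

H\"older's inequality and \eqref{eq:norm} give $\E_{w'}s^*\le\eta R_k(w')$. Clearly $\E_{w'}h\le2$. The Donsker--Varadhan inequality and Lemma~\ref{lem:budget} also give
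\[
\E_{w'}h\le\KL(w'\|w)+\ln\E_we^h\le\KL(w'\|w)+5\eta .
\]
Substituting these bounds into \eqref{eq:split} proves the inequality for finite support.

For general $w'$, apply it to the normalized restrictions of $w'$ to finite sets increasing to $\M$. Their values of $\KL(\cdot\|w)$ and $R_k$ converge to those of $w'$. Their mixtures converge to $\xi_{w'}$ on $\X^n$, and $D_n(\cdot\|\bar\rho_k)$ is lower semicontinuous. So the bound holds for every $D_n$, and hence for $D$.

Finally, $w'\le Cw$ gives $\KL(w'\|w)\le\ln C$ and $R_1(w')\le C$. For $k>1$ it gives $\E_w(w'/w)^{k'}\le C^{k'-1}$, so $R_k(w')\le C^{1/k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
The proof of Theorem~\ref{thm:lower} gives an index $i$ for which $\bar\rho$ has error at least $\eta N^{1/k}/6$ in $\mu_i$ after the address $y_i$. Put $p=N^{1/\alpha-1}$ and $w'=(1-p)w+p\delta_i$. Then $\|w'/w\|_{L^\alpha(w)}\le1+pN^{1-1/\alpha}=2$. The mixture $\xi_{w'}$ prints $y_i$ with probability at least $p$ and then continues as $\mu_i$. Hence $S(\xi_{w'},\bar\rho)\ge p\,\eta N^{1/k}/6=\frac\eta6N^{1/\alpha-1/k'}$.
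\end{proof}

\section{Proofs of Theorem~\ref{thm:parallel} and Remark~\ref{rem:raw}}\label{app:parallel}

\paragraph{Part (a).}
Enumerate $\M$. Place each environment in the first group whose mass would remain at most $2/m$, opening a new group if there is none. Each group is a singleton or has mass at most $2/m$. Any two groups have combined mass above $2/m$, so there are at most $m$ groups.

Run the reweighting procedure on all groups $G$ in parallel, starting from the priors $w(\cdot\mid G)$, and mix the outputs with weights $w(G)$. For $\mu\in G$, Theorem~\ref{thm:main} gives
\[
D(\mu\|\bar\rho)\le\ln\frac1{w(G)}+\ln\frac{w(G)}{w_\mu}+\eta\Bigl(\frac{w(G)}{w_\mu}\Bigr)^{1/k}+\ln(1+\eta)+2 .
\]
The claim follows because $w(G)/w_\mu\le\max\{1,2/(mw_\mu)\}$.

\paragraph{Part (b).}
Let $c=1.45$. Since $c>3^{1/3}$, we have $c^k>k$ for every integer $k\ge1$. Put $a_i=c(mw_i)^{1/k}$ and $\beta_i=\eta/a_i$. As $\sum_ia_i^k=c^km$, some finite set $I$ has $\sum_{i\in I}a_i^k>km$. Apply Lemma~\ref{lem:spoil} with $\gamma=2c/3<1$, so that $\gamma\beta_i=\frac23\eta(mw_i)^{-1/k}$. It remains to answer all queries with fits $\rho_{v,B}$ whose sets $B$ share an element.

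If $a_i\ge1$ for some $i\in I$, always use $B=\{i\}$. Otherwise start from $A_0=I$. In round $j$, maximize $\sum_{i\in A_{j-1}}x_ia_i^{k-j}$ over $x\in[0,1]^{A_{j-1}}$, subject to
\[
\sum_{i\in A_{j-1}}x_i\,v(i)\,\beta_i\le\eta\qquad\text{for each prior }v\text{ queried in this round}.
\]
The point $x_i=a_i$ is feasible. We round an optimal vertex, in the manner of \cite{BF81}. There are at most $m$ constraints besides those of the cube, so the vertex has at most $m$ fractional coordinates. Let $A_j$ be the set of its coordinates equal to $1$, and answer each query $v$ with $\rho_{v,A_j}$. These answers are $\eta$-fits. Each fractional coordinate contributed at most $1$ to the objective, so
\[
\sum_{i\in A_j}a_i^{k-j}\ge\sum_{i\in A_{j-1}}a_i^{k-j+1}-m .
\]
After $k$ rounds, $|A_k|\ge\sum_{i\in I}a_i^k-km>0$. Every $i\in A_k$ lies in all the sets used.

\paragraph{Part (c).}
Run the construction of (b) with any signs, and let $i$ be a common element. No returned fit depends on $\sigma_{i,1},\dots,\sigma_{i,T_i}$. The reported losses do not depend on any sign, since $d(\frac12+\epsilon\|\frac12)=d(\frac12-\epsilon\|\frac12)$. We may therefore change these $T_i$ signs without changing the interaction, the validity of the answers, or the output $\bar\rho$.

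Choose them independently and uniformly. At step $t\le T_i$ after the address, the history is independent of $\sigma_{i,t}$. If $\bar\rho$ predicts $1$ with probability $z$, its error averaged over this sign is $2(z-\frac12)^2+2\epsilon^2\ge2\epsilon^2$. Some choice of signs thus gives $S(\mu_i,\bar\rho)\ge2\epsilon^2T_i\ge\gamma\beta_i$. \qed

\paragraph{Proof of Remark~\ref{rem:raw}.}
First let every environment print its address followed by fair bits, and answer each query $v$ with the exact mixture, taken to be uniform after every address. Let $v_1,\dots,v_k$ be the resulting queries. Some $i$ satisfies $\sum_jv_j(i)\le kw_i$, because both sides sum to $k$ over $i$. Put $\beta_i=\eta/(kw_i)$, and bias the first $T_i$ bits after $y_i$ by $\pm\epsilon$, with $T_i$ as in Lemma~\ref{lem:spoil}.

The same answers are $\eta$-fits for the modified class, since $v_j(i)\beta_i\le\eta$. Their raw log-losses are unchanged on every task and at every horizon, because they predict uniformly on the modified bits. The strategy therefore gives the same output. Choosing the signs as in part (c) forces error at least $2\epsilon^2T_i$, which tends to $\eta/(kw_i)$ as $\epsilon\to0$. \qed

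\end{document}
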